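# A STRONGLY QUASIPOLYNOMIAL ALGORITHM FOR COMBINATORIAL POLYHEDRA WITH ARBITRARY SIDE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

An algorithm is given for linear programming over a rational polyhedron known only through a separation oracle, subject to explicit side constraints with arbitrary real coefficients. It uses $N^{O(\log N)}$ arithmetic operations and oracle calls, where $N$ is the sum of the dimension, the number of side constraints and the facet complexity of the polyhedron. The bound does not depend on the real data.

## 1. Introduction

Tardos [13] solved the minimum cost circulation problem in strongly polynomial time, and ended her paper by pointing in two directions. The first leads to linear programs with an explicit matrix. She treated matrices with small entries [14], and in 2026 OpenAI announced a strongly polynomial algorithm for arbitrary matrices (see [12], which sharpens the bound). The second leads to submodular flows and other polyhedra with exponentially many inequalities. Frank and Tardos [5] showed that such a polyhedron admits strongly polynomial optimization if it has small coefficients and a polynomial separation algorithm.

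The first theory needs a list of the inequalities, and the second needs small coefficients in all of them. The following problem contains both:

$$\max\ cx\quad\text{subject to}\quad x\in P,\quad Ax\le b. \tag{1}$$

Here $P\subseteq\mathbf R^d$ is given by a separation oracle and has *facet complexity* at most a known number $\varphi$. That is, it is defined by rational inequalities of at most $\varphi$ bits each. The $m$ side constraints $Ax\le b$ and the objective $c$ have arbitrary real coefficients.

**Theorem 1.1.** *Put $N=d+m+\varphi$. There is a deterministic algorithm that finds an optimal solution of (1), or reports that (1) is infeasible or unbounded, in $N^{O(\log N)}$ steps. On rational data, all numbers that occur have size polynomial in $N$ and the size of the data.*

A step is an addition, subtraction, multiplication, division, comparison, bit operation or oracle call. The oracle is asked only about rational points of size polynomial in $N$. The algorithm therefore works over any subfield of the reals. Its bound is quasipolynomial, and we do not obtain a strongly polynomial one. We know of no earlier subexponential bound for (1) that is independent of the data.

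For example, one can optimize exactly over the perfect matching polytope of a general graph, cut by any number of real inequalities. This polytope has only exponential extended formulations [11], so an algorithm for explicit programs cannot be applied through such a formulation.

The recursion we use comes from OpenAI's quasipolynomial algorithms for mean-payoff games [8, 9], which resemble Parys's algorithm for parity games [10]. From them we take the labellings that serve all witnesses of small mass, the search for a pivot, and the reweighting of masses. The bottom step is in the spirit of Chubanov's rescaling [2].

That recursion keeps one number for each coordinate. Here the coordinates would be the exponentially many extreme rays of a cone. We keep a weighted chain of faces instead. The difficulty is that labels found for one chain need not remain consistent when faces overtake each other. The main new idea is to multiply each mass by the dimension of the nearby part of the chain. The mass then gathers near a few well separated levels, and near each of them a single face serves as the label. We claim nothing new for explicit linear programs, and we do not use [12].

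## 2. Preliminaries

Let $K\subseteq\mathbf R^n$, $n\ge2$, be a pointed, full-dimensional cone of facet complexity at most $\varphi$, given by a separation oracle. Let $V=\ker A$, where $A$ is a real matrix with independent rows. The *face problem* is to find the smallest face of $K$ containing $K\cap V$. Problem (1) is reduced to it in part 5. Logarithms are to base 2.

Let $K^*$ be the cone of linear forms that are nonnegative on $K$. The primitive integer vectors on the extreme rays of $K$ are the *generators*. Those of $K^*$ are the *facet forms*. A face $Y$ is stored as a list of $\dim Y$ independent generators, and $z_Y$ denotes their sum. The corresponding sum for the face $K^*\cap Y^\perp$ is $f_Y$. It vanishes on a generator exactly when that generator lies in $Y$.

By the equivalence of separation and optimization [6, Theorem 6.4.9 and §6.5], the following take polynomial time on rational arguments:

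- optimizing over $K$ or $K^*$ under further explicit inequalities;
- writing a point of $K$ or $K^*$ as a positive combination of at most $n$ independent extreme rays;
- computing $f_Y$, $Y\cap Y'$, and the smallest face $Y\vee Y'$ containing two faces.

We call the following *small*: the generators, the facet forms, all $z_Y$ and $f_Y$, and the members of the dual basis of any basis of generators. Fix an integer $\gamma\ge n$, polynomial in $n+\varphi$, such that each of them has at most $\gamma$ bits and $|h(z)|\in\{0\}\cup[2^{-\gamma},2^\gamma]$ for all small $h,z$. Put $\beta=C\gamma^2$, where the absolute constant $C$ is large compared with those hidden in $O(\gamma)$ and $O(\gamma^2)$ below.

A *potential* is a real function $\pi$ on the generators such that, for every $t$, those with $\pi(g)\ge t$ are exactly the generators of a face $K_t(\pi)$. Its values are its *levels*, and there are at most $n$ of them. For a nonzero vector $z$, a nonzero form $h$, and a *slot* $a\in\{1,\dots,n\}$, put

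$$\pi(z)=\max\{t: z\in\operatorname{span}K_t(\pi)\},\qquad \pi(h)=\max\{\pi(g):h(g)\ne0\},$$

$$\tau_a(\pi)=\max\{t:\dim K_t(\pi)\ge a\}.$$

Thus $h(z)\ne0$ implies $\pi(z)\le\pi(h)$. If two potentials differ by at most $\varepsilon$ on the generators, then so do all these quantities.

The *closure* of a function $u$ on the generators is the least potential above $u$. Its face $K_t$ is the smallest face containing all $g$ with $u(g)\ge t$. Hence its value on a facet form $f$ is $\max\{u(g):f(g)>0\}$. The *median* of three potentials is the closure of their pointwise median.

A *primal witness* $y$ is a nonempty list of at most $n$ pairs $(g_j,\eta_j)$, each consisting of a generator and a real number. Put

$$M_y(\pi)=\max_j\,(\eta_j-\pi(g_j)),\qquad y\langle h\rangle=\max\{\eta_j:h(g_j)\ne0\},$$

where $\max\emptyset=-\infty$. Then $y\langle h\rangle\le M_y(\pi)+\pi(h)$. The *depth* of pair $j$ is $M_y(\pi)-\eta_j+\pi(g_j)$. The witness is *true* if $\sum2^{\eta_j}g_j\in V$.

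*Dual witnesses* $s$ are defined by exchanging vectors with forms, $K$ with $K^*$, $V$ with $V^\perp$, and $\pi$ with $-\pi$. In particular $M_s(\pi)=\max_j(\eta_j+\pi(f_j))$.

A *labelling* for $\pi$ with step $\delta$ assigns a face $Y_t$ to each level $t$.

- It *serves* $y$ if $g_j\in Y_{\pi(g_j)}$ for every pair of depth at most $2\delta$.
- It *serves* $s$ if, for every pair of depth at most $2\delta$, the form $f_j$ vanishes on all $Y_t$ with $\pi(f_j)-2\delta<t\le\pi(f_j)$.

Its *move* is the closure of

$$u(g)=\max\bigl(\pi(g)-\delta,\ \max\{t+\delta:g\in Y_t\cap K_t(\pi)\}\bigr).$$

Moves and medians are computed by polynomially many meets and joins of faces.

**Lemma 2.1.** *The move differs from $\pi$ by at most $\delta$, and lowers $M$ by at least $\delta$ for every witness served. For any witness, the value of $M$ at the median of three potentials is at most the median of its three values.*

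**Proof.** We have $\pi-\delta\le u\le\pi+\delta$, and both bounds are potentials. This gives the first claim, and shows that pairs of depth above $2\delta$ do no harm. Consider a pair of depth at most $2\delta$. In the primal case $u(g_j)=\pi(g_j)+\delta$. In the dual case, $f_j(g)>0$ and $g\in Y_t\cap K_t(\pi)$ force $t\le\pi(f_j)-2\delta$. So the move has value at most $\pi(f_j)-\delta$ on $f_j$.

For the last claim, take any two of the three potentials. The median is at least their minimum on generators, and at most their maximum on facet forms. ∎

A *frame* for $\pi$ is a basis $e_1,\dots,e_n$ of generators such that each $K_t(\pi)$ is spanned by an initial segment. Then $\pi(e_a)=\pi(e_a^*)=\tau_a$. We give a vector $v$ the coordinates $v_a=2^{-\tau_a}e_a^*(v)$, and a form $w$ the coordinates $w_a=2^{\tau_a}w(e_a)$. The maximum norm in these coordinates is written $\|\cdot\|$. For small $z,h$, the *normalized* $\hat z=2^{\pi(z)}z$ and $\hat h=2^{-\pi(h)}h$ have norm at most $2^\gamma$.

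Gaussian elimination, pivoting in each row on an entry of largest absolute value, finds a column basis of a matrix of rank at most $n$ in which every column has coordinates of absolute value at most $2^n$. Applied to the equations of $V$, it gives a set $B$ of slots and a *tableau* $T$ with $|T_{ab}|\le2^n$, such that $V$ and $V^\perp$ are the kernels of

$$\operatorname{res}v=\Bigl(v_a-\sum_{b\notin B}T_{ab}v_b\Bigr)_{a\in B},\qquad \operatorname{res}w=\Bigl(w_b+\sum_{a\in B}w_aT_{ab}\Bigr)_{b\notin B}.$$

Here $T_{ab}=T^0_{ab}2^{\tau_b-\tau_a}$, where $T^0$ is the unscaled tableau.

A *primal rule* for a small form $f\in K^*$ is a relation

$$f+\sum_i\kappa_if_i+\sum_b\alpha_be_b^*\in V^\perp,\qquad\kappa_i>0,\ \alpha_b\neq0, \tag{2}$$

with at most $n$ facet forms $f_i$. Its *costs* are $c_b=\log|\alpha_b|+4\gamma$. A true witness, viewed as a point $y\in K\cap V$, has $f(y)\le\sum|\alpha_b||e_b^*(y)|$. Therefore

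$$y\langle f\rangle\le\max_b\,(c_b+y\langle e_b^*\rangle). \tag{3}$$

At any potential $\pi'$, the *size* of a term $\alpha h$ of (2) is $\log|\alpha|+\pi'(h)-\pi'(f)$. The *reduced costs* are $c_b+\pi'(e_b^*)-\pi'(f)$. *Dual rules* are defined symmetrically.

The next lemma obtains a rule by solving a rounded problem.

**Lemma 2.2.** *Given $\pi$ and $f=f_Y\ne0$, polynomially many steps and comparisons of scaled numbers yield one of the following:*

(a) *a primal rule for $f$ whose reduced costs at $\pi$ are at most $-5$;*

(b) *a generator $g$ with $f(g)>0$ and $\pi(f)-\pi(g)\le2\beta-4$, and a dual rule for $g$ whose reduced costs at $\pi$ are at most $\pi(g)-\pi(f)-5$.*

*All terms of the rule have size at most $5\beta$ at $\pi$. Moreover, the rule is* stable: *if a linear combination of the normalized forms (or vectors) occurring after its first term has $\|\operatorname{res}\|\le1$, then its coefficients have absolute value at most $2^{7\beta}$.*

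**Proof.** Each coordinate of $\hat z$ is $e_a^*(z)$ times a product of consecutive ratios $2^{\tau_{i+1}-\tau_i}\in(0,1]$, and similarly for $\hat h$. Replace these ratios by rationals in $(0,1]$, and $T$ by a rational matrix, with errors at most $2^{-10\beta}$. Mark the results with a tilde. Normalized vectors, normalized forms and their residuals change by at most $2^{-10\beta+O(\gamma)}$. The $\tilde g$ generate a rational linear image $\tilde K$ of $K$, and the rounded facet forms generate $\tilde K^*$.

If $v=\sum\lambda_j\tilde g_j$ with $\lambda\ge0$, then $\lambda_j\le2^{O(\gamma)}\|v\|$. Indeed, let $Z$ be the face whose generators have potential above $\pi(g_j)$. Then $\tilde f_Z\in\tilde K^*$ and $\tilde f_Z(\tilde g_j)\ge2^{-\gamma-1}$. The same bound holds in $\tilde K^*$.

Solve the rational program

$$\max\{\tilde f(v)-2^{3\beta}\|\widetilde{\operatorname{res}}\,v\|_1:\ v\in\tilde K,\ \|v\|\le1\}$$

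and its dual. The dual minimizes $\|\tilde f+k-w\|_1$ over $k\in\tilde K^*$ and over forms $w$ with $\widetilde{\operatorname{res}}\,w=0$ and $|w_a|\le2^{3\beta}$ for $a\in B$.

If the value is at most $2^{-\beta}$, decompose $k$. This gives

$$\Bigl\|\widetilde{\operatorname{res}}\Bigl(\tilde f+\sum\kappa_i\tilde f_i\Bigr)\Bigr\|\le\rho \tag{4}$$

with $\rho=2^{-\beta+O(\gamma)}$ and $0<\kappa_i\le2^{3\beta+O(\gamma)}$.

Otherwise decompose $v$. Some term $\lambda\tilde g$ has $\lambda\tilde f(\tilde g)>2^{-\beta}/n$, so both $\lambda$ and $\tilde f(\tilde g)$ are at least $2^{-\beta-O(\gamma)}$. Since $\hat f(\hat g)=f(g)2^{\pi(g)-\pi(f)}$, we get $f(g)>0$ and $\pi(f)-\pi(g)\le\beta+O(\gamma)$. Also $v/\lambda$ satisfies the dual form of (4) for $g$, with $\rho=2^{-2\beta+O(\gamma)}$.

It remains to make (4) exact. The dual case is identical. We may take $\rho\ge2^{-2\beta}$. Put $U=4n2^n$. Form a matrix from the columns $q_i=\kappa_i\widetilde{\operatorname{res}}\,\tilde f_i$ and the unit vectors multiplied by $U\rho$. Choose a basis in which all columns have coordinates of absolute value at most $2^n$.

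Suppose some $q_i$ is not in the basis. Then we obtain numbers $\xi_i$ with $\max|\xi_i|=\max\xi_i=1$ and $\|\sum\xi_iq_i\|\le2^nU\rho$. Replace each $\kappa_i$ by $(1-\xi_i)\kappa_i$, rounded down to a multiple of $2^{-10\beta}$, and delete the zeros. Now (4) holds with $2^{n+1}U\rho$ in place of $\rho$, and with fewer terms. Repeat.

After at most $n$ repetitions all $q_i$ are in the basis. By then $\rho$ has grown by a factor $2^{O(\gamma^2)}$, and $\kappa_i\le2^{4\beta}$. Every vector of norm at most $2\rho$ has coordinates of absolute value at most $1/2$ in this basis.

Return to the unrounded data. The columns change by at most $2^{-5\beta}$, so they still form a basis, and such coordinates stay below 1 in absolute value. This gives stability. The unrounded residual in (4) has norm at most $2\rho$. Subtracting its expansion gives an exact relation. The coefficient of $\hat f_i$ in it lies in $(0,2\kappa_i)$, and those of the $\hat e_b^*$ are at most $U\rho$ in absolute value. The reduced costs are thus at most $-\beta+O(\gamma^2)$ in case (a), and at most $-2\beta+O(\gamma^2)$ in case (b). ∎

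A nonzero number has *order $k$ over* $\xi_1,\dots,\xi_t$ if it is a quotient $F(\xi)/G(\xi)$ of integer polynomials of degree at most $k$, each with sum of absolute coefficients at most $2^k$. The following is an elementary quantitative relative of the theorem of Bieri and Groves [1].

**Lemma 2.3.** *Fix real $\xi_1,\dots,\xi_t$. The numbers $|\log|\alpha||$, for $\alpha$ of order $k$, meet only polynomially many (in $t+k$) of the intervals $[2^i,2^{i+1})$, $i\ge1$.*

**Proof.** Put $u=t+2$, $E=(4uk)^u$ and $D=ukE$. Suppose more than $u(\log 4E+3)$ intervals are met. Then there are $\alpha_i=F_i(\xi)/G_i(\xi)$, $i=1,\dots,u$, such that $\ell_i=|\log|\alpha_i||$ satisfies $\ell_1\ge2$ and $\ell_{i+1}\ge4E\ell_i$.

Consider the $E^u$ polynomials $\prod F_i^{e_i}G_i^{E-e_i}$ with $0\le e_i<E$. A sum of some of them has degree at most $D$ and coefficients of absolute value at most $2^{2D}$. There are at most $2^{2(2D)^{t+1}}<2^{E^u}$ such polynomials, so two subsets have the same sum. Hence the monomials $\prod\alpha_i^{e_i}$ satisfy a nontrivial relation with coefficients $0,\pm1$. But any two of these monomials differ in absolute value by a factor of at least 2, so the largest one in the relation cannot cancel. ∎

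## 3. The algorithm

The idea is as follows. For $\pi=0$ and a sufficiently large step, a labelling that serves all true witnesses is a single face. It contains $K\cap V$ and is orthogonal to $K^*\cap V^\perp$, so it solves the face problem. Lemma 2.2 gives labellings with step 1, and a recursion doubles the step. Long ranges of steps in which nothing happens are crossed by a jump. The algorithm learns where jumps are unsafe by trial, and records these places in a list $\Sigma$ of *scales*.

Let $\Lambda$ be the least power of two that is at least $1024n$. A call with step $\delta$ has the *window* $W=\Lambda\delta$. Its *local dimension* at $t$ is

$$D(t)=|\{a:|\tau_a(\pi)-t|\le W\}|.$$

A *vote* is a finite family of closed intervals, any two more than $W/4$ apart, each carrying a face. It *supports* a generator $g$ if $\pi(g)$ lies in an interval whose face contains $g$. It supports a facet form $f$ if $\pi(f)$ lies in an interval on whose face $f$ vanishes.

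A call is given $r$ votes and two numbers $p,q>0$. Its *credit* is $pq3^{-r}$. In a primal witness, a pair of depth at most $W$ has *mass*

$$p\,3^{-v}D(\pi(g_j)),$$

where $v$ is the number of votes supporting $g_j$. Deeper pairs have mass zero. Dual masses are defined with $q$. A witness is *light* if its total mass is at most 1.

A primal witness *obeys* a primal rule for $f$ in the call if either (3) holds or

$$y\langle f\rangle-\pi(f)<M_y(\pi)-W-2\beta.$$

The dual definition is symmetric.

Every recursive call inherits the votes. Except in step 5, each of their intervals is first lengthened by $W/32$ at both ends.

### The labelling step

**Input** *A potential $\pi$, a step $\delta$, numbers $p,q$, and $r$ votes.*

**Output** *A labelling $(Y_t)$, denoted by* LABEL$(\pi,\delta,p,q)$.

**0.** Suppose the credit exceeds 1. For each level $t$, consider the sets $S$ of votes such that $p\le3^{|S|}$ and every vote in $S$ has an interval containing $t$. For each such $S$, intersect the faces of these intervals; the empty intersection is $K$. Let $Y_t$ be the join of the results. STOP.

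**1.** Suppose $\delta\le1$. For each level $t$, start with $Y=K_{t+2\delta}(\pi)$. While $K_t(\pi)\not\subseteq Y$, apply Lemma 2.2 to $f_Y$. In case (a) leave the loop. In case (b) replace $Y$ by the smallest face containing $Y$ and $g$. Let $Y_t$ be the final $Y$. STOP.

**2.** Compute a frame and a tableau. Form a graph on the slots. Join every two slots $a,b$ by an edge of value $\tau_b-\tau_a$, and for each $T_{ab}\ne0$ add an edge of value $\log|T_{ab}|$. An edge is *short* if its absolute value is at most $32\delta$, and *long* if it is at least $10W$. Let $\sigma$ be twice the largest member of $\Sigma$ below $4W$.

If $\sigma$ is undefined, or $n\sigma>\delta/2$, or some edge is neither short nor long, go to step 3. Otherwise *jump*, as follows.

Choose a spanning forest of the short edges. Keeping one slot of each component fixed, change the $\tau_a$ to numbers $\bar\tau_a$ for which all forest edges have value zero. The levels of $\pi$ fall into groups of diameter at most $32\delta$, at least $10W$ apart. On each group let $\psi$ be constant, equal to $\bar\tau_a$ for the first slot $a$ of the group. Put $\bar\pi=\psi\circ\pi$.

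Compute $(\bar Y_t)=$ LABEL$(\bar\pi,n\sigma,p,q)$. During this call, *test* every rule found: each of its reduced costs $c$ at $\bar\pi$ must satisfy

$$|c|\le\sigma\quad\text{or}\quad c\le-2W. \tag{5}$$

Put $Y_t=\bar Y_{\psi(t)}$. STOP.

**3.** Put $\delta_1=\delta/(8\Lambda)$ and $\pi_0=\pi$. For $i=0,\dots,48\Lambda-1$, call

$$\text{LABEL}(\pi_i,\delta_1,\tfrac87p,q)\quad\text{and}\quad\text{LABEL}(\pi_i,\delta_1,p,\tfrac87q),$$

and let $\pi_{i+1}$ be the median of $\pi_i$ and the two moves. Call the last potential $\pi^*$.

**4.** Let $\pi^{**}$ be the move of LABEL$(\pi^*,\delta/2,p,q)$.

Give each slot $a$ the value $\tau_a(\pi)$. A nonempty set $J$ of consecutive slots is *dense* if its values lie within $13\delta$ of each other, and it contains more than half of the slots whose value is within $W/2$ of a value of $J$. Choose slots, called *centres*, with values more than $W/2-13\delta$ apart, so that every dense set contains one.

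Form a new vote. For each centre $a$ it has the interval $[\tau_a(\pi)-13\delta,\ \tau_a(\pi)+13\delta]$, carrying the face $K_{\tau_a(\pi^*)}(\pi^{**})$.

**5.** With the new vote added, compute $(Y'_t)=$ LABEL$(\pi,\delta,2p,2q)$. Put

$$Y_t=K_{t+4\delta}(\pi^*)\vee\bigl(K_{t-2\delta}(\pi^*)\cap Y'_t\bigr).$$

**End**

The whole algorithm starts with $\Sigma=\{\beta\}$. It puts $\sigma=2\max\Sigma$ and calls LABEL$(0,n\sigma,n^{-2},n^{-2})$ with no votes. Throughout this call it tests that every cost $c$ of every rule satisfies $|c|\le\sigma$. If this test or a test (5) fails, it adds the offending $|c|$ to $\Sigma$ and restarts with the enlarged list. Otherwise it outputs $Y_0$.

**Lemma 3.1.** *The centres exist, and all recursive calls have valid inputs. A call made in steps 2–4 has step at most $\delta/2$, and its potential is within $W/32$ of $\pi$. On passing to such a call:*

- *no pair loses a supporting vote;*
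- *the local dimension at a pair does not grow;*
- *a pair whose depth is within the new window had depth at most $W$;*
- *obeyed rules remain obeyed.*

**Proof.** Suppose two dense sets have values within $W/2-13\delta$ of each other. Then each lies among the slots counted for the other. If they were disjoint, each would be larger than the other. So they meet. It follows that meeting is an equivalence relation on dense sets. Pairwise meeting intervals of slots have a common slot, and we take one such slot from each class. The intervals of the new vote are more than $W/2-39\delta\ge W/4$ apart.

In steps 3 and 4 the potential moves by at most $48\Lambda\delta_1=6\delta\le W/32$. In a jump it moves by at most $32n\delta\le W/32$. In particular $\psi$ is nondecreasing, $\bar\pi$ is a potential, and distinct levels of $\bar\pi$ differ by more than $9W$.

The new window is at most $W/2$. Lengthened intervals remain more than $W/8$ apart, and still contain the levels of the pairs they contained. Depths, differences of levels, and the quantity $y\langle f\rangle-\pi(f)-M_y(\pi)$ change by at most $W/16$. The claims follow. ∎

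**Theorem 3.2.** *Suppose a call ends without a restart. Then its output serves every light witness that obeys all rules of its own kind found during the call.*

**Proof.** We use induction on the recursion, and distinguish the step at which the call stops.

*Step 0.* Local dimensions at pairs are at least 1. So a primal pair of depth at most $2\delta$ is supported by a set $S$ of votes with $p\le3^{|S|}$, and its generator lies in $Y_{\pi(g_j)}$.

A dual pair of depth at most $2\delta$ is supported by a set $S'$ with $q\le3^{|S'|}$. Let $|t-\pi(f_j)|<2\delta$, and let $S$ be one of the sets used for $Y_t$. Since $pq>3^r$, the sets $S$ and $S'$ share a vote. In that vote $t$ and $\pi(f_j)$ lie in the same interval, and $f_j$ vanishes on its face. Hence $f_j$ vanishes on $Y_t$.

*Step 1.* Suppose a primal pair of level $t$ and depth at most $2\delta$ has $g_j\notin Y_t$. Then the loop ended in case (a), with a rule for $f=f_{Y_t}$. Since $f(g_j)>0$ and $\pi(f)<t+2\delta$,

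$$y\langle f\rangle\ge\eta_j>M_y(\pi)+\pi(f)-4.$$

So (3) applies, and gives $y\langle f\rangle\le M_y(\pi)+\pi(f)-5$. This is a contradiction.

Now take a dual pair of depth at most $2\delta$ with $\pi(f_j)<t+2\delta$. Then $f_j$ vanishes on the initial $Y$. Suppose $f_j(g)>0$ for a generator $g$ that was added when Lemma 2.2 was applied to $f$. As $\pi(f)\ge t$,

$$s\langle g\rangle\ge\eta_j>M_s(\pi)-\pi(f)-4\ge M_s(\pi)-\pi(g)-2\beta.$$

So the dual rule applies, and gives $s\langle g\rangle\le M_s(\pi)-\pi(f)-5$, again a contradiction. Hence $f_j$ vanishes on $Y_t$.

*Step 2.* We treat a primal witness; the dual case is symmetric. Add a constant to all $\eta_j$ so that $M_y(\bar\pi)=0$, and let $d_j$ be the depths at $\bar\pi$. There is a number $H\in[W/4,W/2]$ such that no $d_j$ lies in $(H,H+\sigma]$.

Keep the pairs with $d_j\le H$. They include all pairs of depth at most $2\delta$ at $\pi$, and they all have depth at most $W$ at $\pi$. Sort their depths $d_j$, and shrink every gap larger than $\sigma$ to $\sigma$. This gives depths $d'_j\in[0,n\sigma)$ such that

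$$d_k-d_j\le c\ \text{ and }\ |c|\le\sigma\quad\text{imply}\quad d'_k-d'_j\le c. \tag{6}$$

Let $y'$ consist of the pairs $(g_j,\bar\pi(g_j)-d'_j)$. By Lemma 3.1 it is light in the recursive call.

We show that $y'$ obeys each rule (2) in that call. We may assume $y'\langle f\rangle-\bar\pi(f)\ge-W/2-2\beta$. Let pair $j$ attain $y'\langle f\rangle$. Distinct levels of $\bar\pi$ are more than $9W$ apart, so $\bar\pi(g_j)=\bar\pi(f)$. Consequently $y\langle f\rangle-\pi(f)\ge M_y(\pi)-W$, and $y$ satisfies (3). Thus $\eta_j\le c_b+\eta_k$ for some $b,k$ with $e_b^*(g_k)\ne0$. If $c$ is the corresponding reduced cost at $\bar\pi$, this says

$$0\le d_k\le d_j+c-\bigl(\bar\pi(e_b^*)-\bar\pi(g_k)\bigr).$$

The bracket is nonnegative and $d_j\le W/2$. So (5) gives $|c|\le\sigma$, and then the bracket is zero. By the choice of $H$, pair $k$ was kept. Now (6) shows that $y'$ satisfies (3).

By induction $(\bar Y_t)$ serves $y'$, and every pair of $y'$ has depth below $n\sigma$. Since $\psi$ agrees on levels less than $2\delta$ apart, $(Y_t)$ serves $y$.

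*Step 5.* Consider a primal witness. It is light in the second call of each round of step 3. So $M_y(\pi_i)$ never increases, by Lemma 2.1. If it is also light in the first call, then $M_y$ falls by at least $\delta_1$. Otherwise we say that it *stalls* in that round. The same holds for dual witnesses with the two calls exchanged.

We claim that *a witness that stalls at least once is light in the call of step 5.*

Let $i$ be the last round in which $y$ stalls. The window of the calls in that round is $\delta/8$. Call a pair *heavy* if its depth at $\pi_i$ is at most $\delta/8$, and its local dimension in those calls is more than half of that in the present call. Let $h$ be the present mass of the heavy pairs. With $p$ unchanged, the other pairs would keep at most half of their mass. So stalling gives

$$\tfrac78<h+\tfrac12(1-h),\qquad\text{that is,}\qquad h>\tfrac34.$$

Let $j$ be heavy, and put $J=\{a:|\tau_a(\pi_i)-\pi_i(g_j)|\le\delta/8\}$. The values of $J$ at $\pi$ lie within $13\delta$ of each other and of $\pi(g_j)$. Also $|J|>D(\pi(g_j))/2$. Therefore $J$ is dense and contains a centre $a$. The level $\pi(g_j)$ lies in the interval of $a$, and

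$$\eta_j\ge M_y(\pi_i)+\tau_a(\pi_i)-\delta/4.$$

In each round $\tau_a$ rises by at most $\delta_1$. In each round after round $i$, the value $M_y$ falls by at least $\delta_1$. Hence

$$\eta_j\ge M_y(\pi^*)+\tau_a(\pi^*)-\delta/4-\delta_1.$$

The witness is light in the call of step 4, so $M_y(\pi^{**})\le M_y(\pi^*)-\delta/2$. It follows that

$$\pi^{**}(g_j)\ge\eta_j-M_y(\pi^{**})>\tau_a(\pi^*).$$

Thus the new vote supports $g_j$. For a heavy dual pair, the same calculation with signs reversed gives $\pi^{**}(f_j)<\tau_a(\pi^*)$, so the new vote supports $f_j$. In either case the mass in step 5 is at most $2(h/3+1-h)<1$. This proves the claim.

Now let a primal pair have level $t$ and depth at most $2\delta$. As $M_y$ has not increased, $\pi^*(g_j)\ge t-2\delta$. If $y$ stalled, then $g_j\in Y'_t$ by the claim and induction. If not, $M_y$ fell by at least $6\delta$, and $\pi^*(g_j)\ge t+4\delta$. In both cases $g_j\in Y_t$.

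Finally, let a dual pair have depth at most $2\delta$, and let $\pi(f_j)-2\delta<t\le\pi(f_j)$. Then $\pi^*(f_j)<t+4\delta$. If $s$ stalled, $f_j$ vanishes on $Y'_t$. If not, $\pi^*(f_j)<t-2\delta$. In both cases $f_j$ vanishes on $Y_t$. ∎

**Theorem 3.3.** *The output $Y_0$ is the smallest face of $K$ containing $K\cap V$.*

**Proof.** A nonzero point of $K\cap V$ gives a true witness, which satisfies (3) for every rule. Keep all its pairs, and shrink the gaps between its depths as in step 2 of the preceding proof. All costs satisfy $|c|\le\sigma$, so (6) shows that (3) is preserved. The new witness has depths below $n\sigma$ and mass at most $n\cdot n^{-2}\cdot n=1$. By Theorem 3.2 all its generators lie in $Y_0$. Thus $K\cap V\subseteq Y_0$. Symmetrically, every form in $K^*\cap V^\perp$ vanishes on $Y_0$.

Let $Y$ be the smallest face containing $K\cap V$. Then $-f_Y\in(K\cap V)^*=K^*+V^\perp$. So $f_Y+k\in K^*\cap V^\perp$ for some $k\in K^*$. Hence $f_Y$ vanishes on $Y_0$, and $Y_0=Y$. ∎

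## 4. Complexity

We begin with the earlier bounds for (1). On rational data of length $L$, the ellipsoid method takes time polynomial in $N$ and $L$ [6]. Frank and Tardos [5] removed the dependence on the objective. The oracle algorithm of Dadush, Végh and Zambelli [3] depends on a condition number of all the constraints. Norton, Plotkin and Tardos [7] add side constraints to a problem solved by a strongly polynomial linear algorithm, with an exponent that grows with their number. The bound of [12] is polynomial in the number of inequalities, which here may be exponential.

To bound our algorithm we count the restarts, the depth of the recursion, and the work in one call. "Polynomial" means polynomial in $n+\varphi$. By Cramer's rule, the coefficients of the rules from Lemma 2.2 and the nonzero entries of $T^0$ have polynomial order over the at most $n^2$ entries of $A$.

**Lemma 4.1.** *There are only polynomially many restarts.*

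**Proof.** We show that each new scale is $|\log|\alpha||$ for an $\alpha$ of polynomial order, and differs from every earlier scale by a factor greater than 2. Lemma 2.3 then applies. Both facts are clear for the test of the outermost call.

Consider a jump with potential $\pi$ and window $W$. Here $W\ge4096\beta$. Suppose a rule (2), found at a potential $\pi'$, fails (5) with reduced cost $c$. The dual case is symmetric. Summing the changes in Lemma 3.1 shows that $\pi'$ is within $W/16$ of $\pi$ and within $W/32$ of $\bar\pi$. The reduced costs at $\pi'$ are negative, so $c\le W/16$. Thus $\sigma<|c|<2W$, while every earlier scale is at most $\sigma/2$ or at least $4W$.

Assign each small form $h$ to the component of short edges containing the slots of value $\pi(h)$. Let $Q$ be the component of $f$. Within $Q$, differences of $\bar\pi$ are signed sums of fewer than $n$ numbers $\log|T^0_{ab}|$. So it suffices to show that the offending term belongs to $Q$.

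Use the frame of the jump, and divide (2) by $2^{\pi(f)}$. Let $w$ be the whole sum, and $u$ the sum of the terms belonging to $Q$. Let $w^Q$ be $w$ with its coordinates outside $Q$ set to zero.

All terms have size at most $5\beta+W/8$ at $\pi$. The coordinates of a normalized small form outside its own component are at most $2^{\gamma-10W}$ in absolute value. Tableau entries between different components are at most $2^{-10W}$ in absolute value. Since $\operatorname{res}w=0$, both $\|u-w^Q\|$ and $\|\operatorname{res}w^Q\|$ are at most $2^{-10W+W/8+5\beta+O(\gamma)}$. Hence $\|\operatorname{res}u\|\le2^{-9.5W}$.

Modulo $V^\perp$, the sum of the terms outside $Q$ therefore equals a sum of at most $n$ multiples of small forms, each of size at most $-9.5W$ at $\pi$. In the frame and normalization used at $\pi'$, its residual has norm at most $2^{-9W}$. By stability, each term outside $Q$ has size at most $-9W+7\beta$ at $\pi'$. Its reduced cost at $\bar\pi$ is then below $-2W$, so it passes (5). ∎

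**Lemma 4.2.** *Every chain of nested calls has polynomial length.*

**Proof.** The calls of steps 3 and 5 multiply the credit by $8/7$ and $4/3$, respectively. The credit starts at $n^{-4}$ and never falls. So a chain contains $O(\log n)$ such calls. Every call other than that of step 5 at least halves $\delta$. The jumps in a chain use different values of $\sigma$, so there are at most $|\Sigma|$ of them.

Consider a part of the chain without jumps, and let $\pi^\infty$ be its last potential. A call in this part that reaches step 3 has $\delta>1$, and declined to jump for one of three reasons.

1. No scale lies below $4W$. Then $4W\le\beta$.
2. We have $n\sigma>\delta/2$. Then a scale lies in $(\delta/(4n),4W)$.
3. Some edge has absolute value in $(32\delta,10W)$.

In the third case, the potential of the call is within $12\delta$ of $\pi^\infty$. Replacing each $\tau_a$ by $\tau_a(\pi^\infty)$ turns that absolute value into a number $|\log|\alpha||\in(8\delta,11W)$. Here $\alpha$ has polynomial order over the entries of $A$ and the $n$ numbers $2^{\tau_a(\pi^\infty)}$.

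By Lemmas 2.3 and 4.1, each reason applies to only polynomially many values of $\lfloor\log\delta\rfloor$. ∎

A call makes at most one recursive call with the same credit, and $O(\Lambda)$ with larger credit. A chain is determined by its length and by the positions and choices of its $O(\log n)$ calls of the second kind. The total number of calls is therefore $(n+\varphi)^{O(\log n)}$.

Apart from recursion, a call takes polynomially many operations and comparisons of scaled numbers. In step 0 this holds because $r=O(\log n)$.

Logarithms and fractional powers appear in the description, but they need not be computed. Every step has the form $n\sigma2^{-i}$, with $i$ polynomial. Every level, and every endpoint in a vote, is a sum of polynomially many terms. Each term is a polynomially bounded integer multiple of a step, or a number $\pm\log|T^0_{ab}|$. We store these sums formally.

To compare such a sum with the logarithm of a known number, we clear the denominator $2^i$ and compare two products of powers, formed by repeated squaring. This suffices to choose the pivots, with the elimination itself carried out on the unscaled matrix. It also gives the rational approximations in Lemma 2.2, by bisection. Once the forms in (2) are chosen, its exact coefficients solve a linear system that does not involve $\pi$.

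Suppose the data are rational, of length $L$. Numbers of polynomial order then have size polynomial in $n+\varphi+L$, and elimination stays within such sizes [4]. In particular the scales are polynomially bounded in $n+\varphi+L$. No step is smaller than $1/(8\Lambda)$, so $2^i\le8\Lambda n\sigma$. Thus the exponents in the comparisons are polynomially bounded too, and the powers have polynomial size. We have proved the following.

**Theorem 4.3.** *The face problem is solved in $(n+\varphi)^{O(\log n)}$ steps. On rational data all numbers have polynomial size.*

## 5. Extensions to more general problems

We now pass from the face problem to (1). Homogenization, products, duals and rational changes of coordinates preserve polynomial facet complexity and polynomial separation [6, §§6.4–6.5].

Let $K$ be any polyhedral cone, let $\ell\in K^*$, and put $Q=\{y\in K\cap V:\ell(y)=1\}$. By duality, a point $y\in Q$ maximizes a form $c$ on $Q$ exactly when some $s\in K^*$ satisfies

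$$y\in V,\qquad s-c(y)\,\ell+\ell(y)\,c\in V^\perp. \tag{7}$$

These conditions define a linear subspace of pairs $(y,s)$.

**Proof of Theorem 1.1.** We first show how to find $y\in K\cap V$ with $c(y)>0$, or decide that none exists, for any rational cone $K$ given by an oracle. Restrict to the span of $K$, and write each coordinate of its lineality space as a difference of two nonnegative variables. We may then assume that $K$ is pointed and full-dimensional. Take $\ell=f_{\{0\}}$, so that $Q$ is a polytope. One face problem decides whether $Q$ is empty.

If it is not, solve the face problem for $K\times K^*$ and the subspace (7). This gives the smallest face $Y$ of $K$ containing the maximizers of $c$ on $Q$. Some maximizer lies in the relative interior of $Y$, so the set of maximizers is $Q\cap Y$. Replace $V$ by $V\cap\operatorname{span}Y$, and repeat with each coordinate in place of $c$. At the end $Q$ is a single point in the relative interior of $Y$, and $V$ is the line through it. This point maximizes the original $c$, and we check its sign.

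For (1), first test whether $P$ is empty. If not, let $K$ be the cone of triples $(x,t,z)$ such that $z\ge0$ and $(x,t)$ lies in the closed homogenization of $P$. Let $V$ be given by $Ax+z=bt$. Then (1) is feasible exactly when $K\cap V$ has a point with $t>0$. If it does, look for a point with $t>0$ in $K\times K^*$ satisfying (7) for $\ell=t$. Such a point gives the optimum $x/t$. If there is none, (1) is unbounded.

Altogether we solve $O(N)$ face problems, of dimension $O(N)$ and polynomial facet complexity. ∎

Without jumps, the method gives a polynomial algorithm whose dependence on the length of the data is sublinear.

**Theorem 5.1.** *Suppose $A,b,c$ are rational and a bound $L$ on their total length is given. For every $0<\varepsilon\le1/2$, problem (1) can be solved in $N^{O(\log(1/\varepsilon))}L^\varepsilon$ steps, on numbers of size polynomial in $N+L$.*

**Proof.** Omit step 2 and all tests, and take $\Lambda=256$. Only the jump needed a larger value. By Cramer's rule, $K\cap V$ and $K^*\cap V^\perp$ are generated by true witnesses whose depths at $\pi=0$ are at most $N^{O(1)}L$. Start with the least power of two above this bound as the step. True witnesses obey all rules, so Theorem 3.2 applies to them directly. The last paragraph of the proof of Theorem 3.3 then identifies $Y_0$.

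A chain has at most $H=\log L+O(\log N)$ calls that keep the credit. It has at most $k=O(\log N)$ calls that raise it, each chosen from $O(1)$ possibilities. So the number of calls is at most

$$(H+1)\,2^{O(k)}\binom{H+k}{k}\le(H+1)\,2^{O(k)}(1+\varepsilon/4)^{H+k}(4/\varepsilon)^k.$$

Each call takes $N^{O(1)}\log(2L)$ steps. The reduction above completes the proof. ∎

Both theorems apply, with $\varphi$ polynomial in the dimension, to every 0–1 polytope over which one can optimize in polynomial time. Examples are the polytopes of matchings, of common independent sets of two matroids, and of stable sets in perfect graphs. They also apply to submodular flows whose capacities and submodular function are integers of polynomial length. In each case the result is the optimum of the linear program with side constraints, which need not be integral.

They also solve the game $\max_{x\in P}\min_{y\in P'}x^{T}My$, for two such 0–1 polytopes and any real matrix $M$. The set $\{(\theta,u):\theta\le uy\text{ for all }y\in P'\}$ has polynomial facet complexity and polynomial separation, and $u=M^{T}x$ is a system of side constraints.

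Whether (1) has a strongly polynomial algorithm remains open.
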